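# A Tight Analysis of Softmax Cross Entropy Minimizers on Separable Data with Binary Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking metrics are hard to optimize, and the softmax cross entropy loss is a common substitute. Bruch, Wang, Bendersky and Najork showed that, with binary labels, a loss of $\mathcal L$ guarantees Mean Reciprocal Rank (MRR) and Normalized Discounted Cumulative Gain (NDCG) of at least $e^{-\mathcal L}$. We determine how far this guarantee can be improved when the loss is minimized globally and the model class contains a $[0,1]$-valued function that ranks every training list perfectly with margin $\gamma<1$. Lists may have any length and up to $m\ge2$ relevant documents.

When the class consists of all univariate scoring functions, the worst-case training MRR is, up to absolute constants,
$$\frac{1}{1+m^{1/2}+m^{3/4}+m^{7/8}+\cdots},$$
with $\lfloor1/\gamma\rfloor$ terms in the denominator. The ranking is perfect for $\gamma>1/2$, and the exponent of $m$ jumps at each of $\gamma=1/2,1/3,\dots$. For linear scoring functions, the worst-case MRR has order $1/(1+(m-1)(1/\gamma-1))$. For both classes we find the worst-case NDCG exactly.

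**Keywords:** Learning to Rank; Softmax Cross Entropy; Margins; Worst-Case Analysis

## 1 INTRODUCTION AND RELATED WORK

Most learning-to-rank systems score each query-document pair separately and then sort. Ranking metrics are piecewise constant in the scores, so training relies on a surrogate such as ListNet's softmax cross entropy [6]. Bruch et al. [4] proved that, for binary labels, this loss satisfies
$$\overline{\mathrm{RR}}\ge e^{-\mathcal L},\qquad \overline{\mathrm{NDCG}}\ge e^{-\mathcal L},\tag{1}$$
where a bar denotes a mean over training lists.

Suppose that some scoring function ranks every list perfectly. With one relevant document per list, scaling this function drives the loss to zero, and (1) shows that training succeeds. With $m$ relevant documents per list, the loss is at least $\log m$, so (1) never promises more than $1/m$. This leaves open whether the weakness lies in the bound or in the loss.

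One line of research studies consistency when the scores of each query can be chosen freely [3, 5, 11, 12]. In that setting, noise-free labels are ranked perfectly. Our question concerns a function shared across queries, and is a quantitative form of the realizable consistency of Long and Servedio [9]. In classification, Ben-David et al. [2] bound the worst-case error of convex surrogates in terms of margins. Yang and Koyejo [13] give top-$k$ separable data on which linear cross entropy minimization fails.

The closest work concerns retrieval with several relevant documents. Gupta et al. [7] observe that softmax penalizes a relevant document once its probability exceeds $1/m$, and demonstrate the harm experimentally. Bangachev et al. [1, Proposition 9] show that the loss diverges when a perfect embedding with unequal relevant scores is scaled up. These results identify the mechanism, but do not bound the MRR or NDCG of a minimizer.

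We give matching guarantees and examples for both metrics. The guarantees do not depend on the length of the lists or on the value of the minimum loss. The examples show that unlimited model capacity does not remove the problem. For instance, a feature with values in $\{0,\frac12,1\}$ can sort every list perfectly, while minimizing the loss over all functions of the features gives MRR $O(m^{-1/2})$. For smaller margins, the MRR bound in (1) is tight up to an absolute constant, even under global minimization on separable data.

Section 2 fixes notation and Section 3 contains the results and proofs. Sections 4 and 5 discuss consequences and open questions.

## 2 BACKGROUND AND NOTATION

### 2.1 Separable Learning-to-Rank

A training set $\Psi$ is a finite collection of lists. A list has $n$ feature vectors $x_i\in\mathcal X$ with labels $y_i\in\{0,1\}$, and we write $I=\{i:y_i=1\}$. Every list has at least one irrelevant document and satisfies $1\le|I|\le m$. Lists carry positive weights, and $\mathbb E$ denotes the weighted mean. Our examples have $|I|=m$ and rational weights, which can be realized by repeating lists.

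A univariate scoring function is a map $u:\mathcal X\to\mathbb R$. We say that $u^*$ *separates $\Psi$ with margin $\gamma$* if it takes values in $[0,1]$ on $\Psi$ and, within every list,
$$u^*(x_i)\ge u^*(x_j)+\gamma\qquad(i\in I,\ j\notin I).$$
The threshold between relevant and irrelevant documents may differ from list to list.

### 2.2 Ranking Metrics

Let $\operatorname{rank}(i)$ be the position of document $i$ in decreasing order of score, with ties broken arbitrarily. Then
$$\mathrm{RR}=\max_{i\in I}\frac1{\operatorname{rank}(i)},\qquad
\mathrm{NDCG}=\frac1{Z_{|I|}}\sum_{i\in I}\frac1{\log_2(1+\operatorname{rank}(i))},$$
where $Z_s=\sum_{i=1}^s1/\log_2(1+i)$.

### 2.3 Softmax Cross Entropy

On each list let $P_i=y_i/|I|$ and $p_i=e^{u(x_i)}/\sum_je^{u(x_j)}$. The loss is
$$\mathcal L(u)=-\mathbb E\sum_iP_i\log p_i .$$

We minimize it over a vector space $\mathcal F$ of scoring functions. The infimum need not be attained, so we consider *minimizing sequences*, whose losses tend to the infimum. We say that training *achieves at least* $c$ if the mean metric has $\liminf\ge c$ along every minimizing sequence. It *achieves at most* $c$ if the mean metric has $\limsup\le c$ along every minimizing sequence.

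## 3 ANALYSIS

We first prove a guarantee for every vector space $\mathcal F$ and show that linear functions of two features match it. We then treat the class of all scoring functions, first for MRR and then for NDCG.

Throughout, $m\ge2$ and $0<\gamma<1$. We write
$$\beta=1-\frac1m,\qquad \kappa=\frac1\gamma-1,\qquad k=\Big\lfloor\frac1\gamma\Big\rfloor,\qquad h=\Big\lfloor\frac m2\Big\rfloor\ge\frac m3 .$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

The common tool is the first-order optimality condition. Define the *drift* of a function $g$ on a list by
$$D(g)=\sum_i(P_i-p_i)g(x_i).$$
If $g\in\mathcal F$ takes values in $[0,1]$ on $\Psi$, Hoeffding's lemma gives
$$\mathcal L(u+tg)\le\mathcal L(u)-t\,\mathbb ED(g)+t^2/8.$$
Taking $t=4\,\mathbb ED(g)$ shows that $2(\mathbb ED(g))^2\le\mathcal L(u)-\inf_{\mathcal F}\mathcal L$.

When proving a guarantee, we may pass to a subsequence along which every ranking is constant and every $p$ converges. The limit $p$ is nonincreasing along the ranking, and for all such $g$ it satisfies
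$$\mathbb ED(g)=0.\tag{2}$$

**Lemma 1.** *Let $p$ be a probability vector that is nonincreasing along the ranking of a list, and let $\rho=\sum_{i\in I}p_i$. Then*
$$\mathrm{RR}\ge\varphi(\rho):=\frac{\rho}{\rho+m(1-\rho)},\qquad
\mathrm{NDCG}\ge\frac{\rho}{Z_m},\qquad
\sum_{i\in I}(p_i-P_i)_+\le\beta\rho .$$
*The function $\varphi$ is increasing and convex on $[0,1]$, and $\varphi(\rho)\ge\rho/m$.*

*Proof.* Suppose that $r$ documents precede the first relevant one. Each has probability at least $\rho/m$, so $r\rho/m\le1-\rho$. This gives the first inequality. The second follows as in [4] from
$$\frac1{\log_2(1+\operatorname{rank}(i))}\ge\frac1{\operatorname{rank}(i)}\ge p_i.$$
If the third sum is nonzero, it is at most $\rho-1/m\le\beta\rho$. The properties of $\varphi$ follow by writing it as $\rho/(m-(m-1)\rho)$. □

### 3.1 Linear Scoring Functions

**Theorem 1.** *If a member of the vector space $\mathcal F$ separates $\Psi$ with margin $\gamma$, then training achieves MRR at least $M_1$ and NDCG at least $N_1$, where*
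$$M_1=\frac1{1+(m-1)\kappa},\qquad N_1=\frac1{Z_m(1+\beta\kappa)} .$$
*Conversely, let $\mathcal F$ be the linear functions on $\mathbb R^2$ and let $\varepsilon>0$. There is a training set on which training achieves MRR at most $52M_1+\varepsilon$, and one on which it achieves NDCG at most $N_1+\varepsilon$. The first coordinate separates both with margin $\gamma$.*

*Proof.* **Guarantee.** On a list, let $\theta$ be the largest value of $u^*$ on an irrelevant document. The function $u^*-\theta-\gamma$ is at most $-\gamma$ on irrelevant documents and lies in $[0,1-\gamma]$ on relevant ones. Constants have zero drift, so Lemma 1 gives
$$D(u^*)\ge\gamma(1-\rho)-(1-\gamma)\beta\rho .$$
By (2), $\mathbb E\rho\ge1/(1+\beta\kappa)$. Both guarantees follow from Lemma 1 and Jensen's inequality.

**Examples.** We balance the gradients of a few kinds of example, in the manner of Long and Servedio [8], but without label noise. Write $[a,t]$ for the feature vector $(a,\log t)$. The intended minimizer $u^\circ$ is the second coordinate, under which $p$ is proportional to $t$.

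Start with a list $Q_1$ whose two coordinates have drifts $(-\eta,\zeta)$ at $u^\circ$, with $\eta>0$. For large integers $t$ and $s$, add two more lists.

- $Q_2$ has $m$ relevant documents $[\gamma,1]$ and $t$ irrelevant documents $[0,t]$. Its drift vector is $\iota(\gamma,-\log t)$, where $\iota=t^2/(m+t^2)$.
- $Q_3$ has $m$ relevant documents $[\gamma,s]$ and $ms$ irrelevant documents $[0,1]$. Its drift vector is $\frac12(\gamma,\log s)$.

Give the three lists weights $1$, $(\eta/\gamma-\lambda)/\iota$ and $2\lambda$, where
$$\lambda=\frac{(\eta/\gamma)\log t-\zeta}{\log t+\log s}.$$
These weights are positive if $t$ is large and $s$ is large in terms of $t$. The weighted drift vectors sum to zero. The loss is strictly convex, since the feature differences in $Q_2$ and $Q_3$ span $\mathbb R^2$. Hence $u^\circ$ is its unique minimizer.

Let $s\to\infty$ and then $t\to\infty$. The weight of $Q_3$ and both metrics on $Q_2$ tend to zero. The mean of either metric $\mathcal M$ therefore tends to
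$$\frac{\gamma}{\gamma+\eta}\,\mathcal M(Q_1).\tag{3}$$

For MRR, let $Q_1$ have $h$ relevant documents $[1,1]$, $m-h$ relevant documents $[\gamma,\xi]$, and $r=\lfloor(1-\gamma)h/4\rfloor$ irrelevant documents $[0,1+\xi]$. As $\xi\downarrow0$,
$$\eta\to(1-\gamma)\frac{m-h}{m}-\frac r{h+r}\ge\frac{1-\gamma}4 .$$
Also, $\mathrm{RR}(Q_1)=1/(r+1)$ and
$$r+1\ge\max\Big\{1,\frac{(1-\gamma)m}{12}\Big\}\ge\frac{1+(1-\gamma)m}{13}.$$
The limit of (3) is thus at most $52\gamma/(1+(1-\gamma)m)\le52M_1$.

For NDCG, let $Q_1$ have one relevant document $[1,\tau^2]$, $m-1$ relevant documents $[\gamma,1]$, and $\tau$ irrelevant documents $[0,2]$. As $\tau\to\infty$, we have $\eta\to\beta(1-\gamma)$ and $\mathrm{NDCG}(Q_1)\to1/Z_m$. So (3) tends to $N_1$.

Finally, pad all three lists to a common, greater length with irrelevant documents $[0,\omega]$. The origin lies in the interior of the triangle spanned by the drift vectors. For small $\omega$, an arbitrarily small change of weights therefore restores stationarity at $u^\circ$. The Hessian is positive definite, so the minimizer depends continuously on the weights. We can then make them rational without changing the metrics of any list. □

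### 3.2 Unrestricted Scoring Functions

Now let $\mathcal F$ contain every function on $\mathcal X$. Then (2) holds for every threshold function of $u^*$, which gives more information.

Define the *grade* of a document as $\lfloor u^*(x)/\gamma\rfloor\in\{0,\dots,k\}$. Within a list, relevant documents have strictly larger grades than irrelevant ones. The *level* of a list is its smallest relevant grade, which lies in $\{1,\dots,k\}$. For the limit distributions $p$, put
$$R_j=\mathbb E\big[\rho\,\mathbb 1_{\text{level}=j}\big],\qquad
E_j=\mathbb E\big[(1-\rho)\mathbb 1_{\text{level}=j}\big],\qquad
S_j=\sum_{i\le j}R_i .$$
Thus $S_0=0$ and $S_k+\sum_jE_j=1$.

**Lemma 2.** *We have $E_j\le\beta S_{j-1}$ for $1\le j\le k$. Lists of level 1 are ranked perfectly. In particular, if $\gamma>1/2$, training achieves MRR and NDCG equal to 1.*

*Proof.* Apply (2) to the indicator that the grade is at least $j$. Its drift is $1-\rho$ on lists of level $j$ and nonnegative on lists of higher level. On lists of lower level, the indicator vanishes on irrelevant documents, so its drift is at least $-\beta\rho$ by Lemma 1. This proves the inequality.

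In particular $E_1=0$, so irrelevant documents in lists of level 1 have limiting probability zero. Relevant documents have positive limiting probability, because the loss stays bounded. □

The examples come from a general recipe. It reads the optimality conditions as the balance equations of a Markov chain, an idea that Maystre and Grossglauser [10] used to estimate Luce choice models. We instead fix the scores and solve for the weights of the lists.

A *design* is a finite set of document *types*. Each type $x$ has a grade in $\{1,\dots,k\}$, a rational *strength* $t(x)>0$, and a list $Q(x)$ made of copies of types. Each list has $m$ relevant documents, whose grades exceed those of its irrelevant documents.

On $Q(x)$, let $p^\circ$ be proportional to strength. The *excess* $e_x(z)$ is the sum of $p_i^\circ-P_i$ over the documents of type $z$. We require
$$d_x:=-e_x(x)>0,\qquad e_x(z)\ge0\quad(z\ne x).$$
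Excesses sum to zero, so the numbers $e_x(z)/d_x$ for $z\ne x$ are the transition probabilities of a Markov chain on types.

**Lemma 3.** *Suppose that the chain of a design is irreducible, with stationary measure $\pi$. Give $Q(x)$ weight $\pi(x)/d_x$, and pad all lists to a common, greater length with irrelevant documents of a new type of grade 0 and strength 0. This training set can be realized in $\mathbb R^2$ so that the first coordinate separates it with margin $\gamma$. Every minimizing sequence over all scoring functions eventually sorts each list by decreasing strength.*

*Proof.* Let the first feature be $\gamma$ times the grade, and let the second identify the type. The normalized weights are rational because the transition probabilities are. For each type $z$, stationarity gives
$$\sum_x\frac{\pi(x)}{d_x}e_x(z)=0 .$$
The padding has zero excess as well. Hence $\mathbb E\sum_i(P_i-p_i^\circ)u(x_i)=0$ for every $u$. Writing $H$ for entropy, we obtain
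$$\mathcal L(u)=-\mathbb E\sum_ip_i^\circ\log p_i=\mathbb EH(p^\circ)+\mathbb E\,\mathrm{KL}(p^\circ\|p).$$
The last term tends to zero if $u=\log t$ on the types of the design and the padding score tends to $-\infty$. It therefore tends to zero along every minimizing sequence. So $p\to p^\circ$ on every list. □

**Theorem 2.** *Let $\mathcal F$ be the class of all scoring functions, let $\gamma\le1/2$, and put*
$$G=\sum_{j=1}^km^{1-2^{1-j}}=1+m^{1/2}+\dots+m^{1-2^{1-k}} .$$
*On every training set that is separable with margin $\gamma$, training achieves MRR at least $1/(6G)$. On some such set, with two features and lists of length $(k+17)m$, it achieves MRR at most $C/G$, where $C$ is an absolute constant.*

*Proof.* Put $b_j=m^{-2^{1-j}}$. Then $b_1=1/m$, $b_j=\sqrt{b_{j-1}}$ and $G=m\sum_{j\le k}b_j$.

**Guarantee.** Let $\mu>0$ be the MRR. For a nonempty level $j$, Lemma 1 and Jensen's inequality give
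$$\mu\ge(R_j+E_j)\,\varphi\Big(\frac{R_j}{R_j+E_j}\Big)\ge\frac{R_j^2}{R_j+mE_j}.$$
Solving for $R_j$ and using Lemma 2, we get
$$R_j\le\mu+\sqrt{m\mu S_{j-1}},$$
which also holds for empty levels.

Let $s_j=S_j/(m\mu)$. Since $\mathrm{RR}\ge\rho/m$, we have $s_j\le1$. Therefore $s_1\le1/m$ and
$$s_j\le s_{j-1}+\frac1m+\sqrt{s_{j-1}}\le2\sqrt{s_{j-1}}+b_j .$$
As $2\sqrt6+1<6$, induction gives $s_j\le6b_j$. A second use of Lemma 2 yields
$$1=S_k+\sum_{j=1}^kE_j\le\sum_{j=1}^kS_j\le6\mu G .$$

**The design.** Placing $r$ irrelevant documents just above $m$ relevant ones lowers the reciprocal rank to about $1/r$, but uses only about $r/m$ of the probability. Lists of much smaller total weight can offset this error. We repeat this amplification once per grade.

Fix $2\le J\le k$ and positive integers $r_1=1,r_2,\dots,r_J$, with $r_J\le m$ and $r_j\le m/128$ for $1<j<J$. There are $J$ *stages*. Stage $J$ has the single type $X_J$. Stage $j<J$ has types $X_j$, $Y_j$ and $W_{j,i}$ for $j\le i<k$.

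| Type | Grade | Strength |
|---|---|---|
| $X_j$ | $j$ | $4^{-j}$ |
| $Y_j$ | $k$ | $2\cdot4^{-j}$ |
| $W_{j,i}$ | $i$ | in $[4^{-j}/16,\ 4^{-j}/8]$, strictly decreasing in $i$ |

For $j\ge2$, the *decoys* of stage $j$ are $r_j$ irrelevant copies of $X_{j-1}$. Stage 1 has no decoys. The lists are as follows, with $j<J$.

| List | Relevant documents | Irrelevant documents |
|---|---|---|
| $Q(X_j)$ | $m-h$ of $X_j$, $h$ of $Y_j$ | decoys |
| $Q(Y_j)$ | $m$ of $Y_j$ | $16m$ of $W_{j,k-1}$, decoys |
| $Q(W_{j,i})$, $i>j$ | $m$ of $W_{j,i}$ | $km$ of $W_{j,i-1}$ |
| $Q(W_{j,j})$ | $m-h$ of $W_{j,j}$, $h$ of $X_{j+1}$ | decoys |
| $Q(X_J)$ | $m$ of $X_J$ | decoys |

Every list respects the grades and has fewer than $(k+17)m$ documents.

To check the excesses, measure strengths in stage $j<J$ in units of $4^{-j}$. The decoys, if present, have total strength $4r_j\le m/32$.

- In $Q(X_j)$ and $Q(W_{j,j})$, the stronger relevant type has strength $t\ge1/4$, at least twice that of the weaker. The total strength is at most $3mt/4+mt/8$. So the stronger type has excess at least $h/(7m)\ge1/21$.
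- In $Q(Y_j)$, the type $W_{j,k-1}$ has excess at least $1/4$.
- In $Q(W_{j,i})$ with $i>j$, the irrelevant type has excess at least $1/2$.

Thus we have a design, and $1/21\le d_x\le1$ outside stage $J$. In stage $J$, $d_{X_J}=4r_J/(m+4r_J)\asymp r_J/m$.

**The weights.** The chain moves forward along the paths
$$X_j\to Y_j\to W_{j,k-1}\to\dots\to W_{j,j}\to X_{j+1}.$$
Its only other moves go from a type of stage $j$ whose list has decoys back to $X_{j-1}$. It is irreducible.

Let $\sigma_j$ be the probability of completing the displayed path from $X_j$ without moving back. Then $\sigma_1=1$. For $1<j<J$, exactly three steps can fail, and each succeeds with probability at least $1/21$. Each of the three lists has total strength between $m/12$ and $5m$, so each of these steps fails with probability $\asymp r_j/m$. Hence
$$\sigma_j\asymp1,\qquad1-\sigma_j\asymp r_j/m\qquad(1<j<J).$$

Set $\sigma_J=0$. The stationary flows between stages $j-1$ and $j$ must balance, so
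$$\sigma_{j-1}\pi(X_{j-1})=(1-\sigma_j)\pi(X_j).$$
The weight $w_j=\pi(X_j)/d_{X_j}$ of $Q(X_j)$ therefore satisfies
$$w_j\asymp w_{j-1}\,m/r_j\qquad(2\le j\le J).\tag{4}$$
Every other type of stage $j<J$ is entered only from its predecessor on the path. Its stationary mass lies between $\sigma_j\pi(X_j)$ and $\pi(X_j)$. So each of the $k-j+2$ lists of that stage has weight $\asymp w_j$.

**The metric.** Apply Lemma 3. In stage $j$, the lists $Q(W_{j,i})$ with $i>j$ have reciprocal rank below $1/(km)$. There are at most three other lists, each with reciprocal rank at most $1/r_j$. Put $c_j=w_j/r_j$. Bounding the total weight from below by that of the last two stages gives
$$\overline{\mathrm{RR}}\lesssim\frac{c_1+\dots+c_J}{w_J+(k-J+1)w_{J-1}} .\tag{5}$$

Let $A\ge256$ be a large absolute constant, and first suppose that $m\ge A$. Take
$$r_j=\big\lceil(m/A)^{1-2^{1-j}}\big\rceil .$$
Then $mb_j/A\le r_j\le m/128$ and $r_j^2\le4(m/A)r_{j-1}$. By (4),
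$$\frac{c_{j-1}}{c_j}\asymp\frac{r_j^2}{m\,r_{j-1}}\le\frac4A.$$
The implied constant does not depend on $A$, so we can fix $A$ such that $c_{j-1}\le c_j/2$. The numerator of (5) is then at most $2c_J$, and
$$\overline{\mathrm{RR}}\lesssim\frac1{r_J+(k-J+1)r_J^2/m}\lesssim\frac1{m\big(b_J+(k-J+1)b_J^2\big)} .\tag{6}$$

Choose $J$ as the first index $j\le k$ with $b_j>1/2$, or $J=k$ if there is none. Then $J\ge2$. For $2\le j<J$ we have $b_{j-1}=b_j^2\le b_j/2$, so $\sum_{j<J}b_j\le2b_J$. The sum $\sum_{j=J}^kb_j$ equals $b_J$ if $J=k$, and is otherwise at most $4(k-J+1)b_J^2$. Thus (6) is $\lesssim1/G$.

If $m<A$, take $J=2$ and $r_2=1$. Then $w_2\asymp w_1$, and (5) is $\lesssim1/k\le A/G$. □

**Theorem 3.** *Let $\mathcal F$ be the class of all scoring functions, let $\gamma\le1/2$, and put*
$$N_2=\min\Big\{\frac1{1+\beta(k-1)},\ \frac1{Z_m(1+\beta(k-2))}\Big\}.$$
*On every training set that is separable with margin $\gamma$, training achieves NDCG at least $N_2$. For each $\varepsilon>0$ there is such a set, with two features, on which it achieves NDCG at most $N_2+\varepsilon$.*

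*Proof.* **Guarantee.** Lemma 2 gives
$$1\le\sum_{j=1}^kR_j\big(1+\beta(k-j)\big)\le R_1\big(1+\beta(k-1)\big)+(S_k-R_1)\big(1+\beta(k-2)\big).$$
By Lemmas 1 and 2, $\overline{\mathrm{NDCG}}\ge R_1+(S_k-R_1)/Z_m$. Comparing the coefficients of $R_1$ and $S_k-R_1$ proves the claim.

**Examples.** Fix $a\in\{1,2\}$ and large integers $T$ and $\tau$. Form a *main sequence* of distinct types. It starts with a type of grade 1, continues with $T$ runs whose grades are $k,k-1,\dots,a$, and ends with a type of grade $k$. The first strength is 1, and each later strength is $\tau^3$ times the preceding one. Write $x^+$ for the successor of $x$. All limits below are as $\tau\to\infty$.

- If $x$ lies in a run and has grade above $a$, then $Q(x)$ has $m$ relevant copies of $x$ and $\tau$ irrelevant copies of $x^+$. Here $d_x\to1$ and NDCG tends to 0.
- If $x$ is the first type or ends a run, then $Q(x)$ has $m-1$ copies of $x$ and one copy of $x^+$, all relevant. Here $d_x\to\beta$.
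- If $x$ is the last type, then $Q(x)$ has $m$ relevant copies of $x$ and enough irrelevant copies of the first type to make $d_x=1/2$.

When $a=2$, we modify the list of every type $x$ that ends a run. Add $\tau$ irrelevant copies of a new type $x'$ with grade 1 and strength $\tau\,t(x)$. Their total probability tends to zero, but they precede all copies of $x$. Thus $d_x$ still tends to $\beta$, while NDCG tends to $1/Z_m$. The list $Q(x')$ has $m-1$ copies of $x'$ and one copy of $x^+$, all relevant, so $d_{x'}\to\beta$.

For large $\tau$ this is a design. Its chain cycles through the main sequence, with possible detours $x\to x'\to x^+$. We may therefore take $\pi=1$ on the main sequence, and then $\pi(x')\to0$.

Apply Lemma 3, and let $\nu_1=1$ and $\nu_2=1/Z_m$. In the limit, each run contributes $k-a$ lists of weight 1 and NDCG 0, and one list of weight $1/\beta$ and NDCG $\nu_a$. The first and last lists have bounded weight. Letting $\tau\to\infty$ and then $T\to\infty$, the mean NDCG tends to
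$$\frac{\nu_a}{1+\beta(k-a)}.$$
The two choices of $a$ give the two terms of $N_2$. □

## 4 DISCUSSION

Table 1 collects the results.

**Table 1: Worst-case training metrics on data separable with margin $\gamma<1$, for $m\ge2$ and unrestricted list length. NDCG entries are exact infima, and $\Theta$ hides absolute constants.**

| Scoring functions | MRR | NDCG |
|---|---|---|
| Linear | $\Theta\Big(\frac1{1+(m-1)\kappa}\Big)$ | $\frac1{Z_m(1+\beta\kappa)}$ |
| All, $\gamma>\frac12$ | $1$ | $1$ |
| All, $\gamma\le\frac12$ | $\Theta\Big(\frac1{1+m^{1/2}+\dots+m^{1-2^{1-k}}}\Big)$ | $\min\Big\{\frac1{1+\beta(k-1)},\frac1{Z_m(1+\beta(k-2))}\Big\}$ |

**Comparison with the original bound.** On lists with $m$ relevant documents, (1) certifies at most $1/m$. On the examples of Theorem 1 its value tends to zero as the lists grow, whereas our guarantees stay fixed.

For small margins, however, the MRR bound in (1) cannot be improved by more than a constant factor in the worst case. If $k\ge\max\{2,\,2\lceil\log_2\log_2m\rceil\}$, at least half of the numbers $b_1,\dots,b_k$ are at least $1/2$, so $G\ge km/4$. On the example of Theorem 2, constant scores have loss $\log((k+17)m)$. Training on it therefore gives
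$$\overline{\mathrm{RR}}\lesssim\frac1{km}\lesssim e^{-\inf\mathcal L}.$$

**Binarized labels.** The experiments in [4] turn five relevance grades into binary labels using one fixed threshold. Suppose that the true grade is among the features. With a fixed threshold, unrestricted training ranks perfectly. If the threshold varies by query, the grade still sorts every list perfectly, but now $k=4$ and the worst-case MRR has order $m^{-7/8}$.

**The role of the loss.** The pairwise logistic loss and the decoupled softmax of [7] tend to zero as $u^*$ is scaled up. Both stay bounded away from zero while any relevant document is misranked. Their minimizing sequences therefore rank all of our examples perfectly. The failures above come from requiring relevant documents to share the probability equally.

**Scope.** The results concern untruncated metrics on worst-case training sets, and make no claim about generalization or benchmark data. The examples of Theorems 1 and 3 use very long lists. Those of Theorems 2 and 3 give the same feature vector different labels in different lists. This is unavoidable, since otherwise an unrestricted function could reproduce the labels and separate the data with margin 1.

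## 5 CONCLUSION AND FUTURE WORK

We determined the worst-case NDCG of softmax cross entropy minimization on margin-separable binary data exactly, and its worst-case MRR up to absolute constants, for linear and for unrestricted univariate scoring functions. Unlimited capacity guarantees a perfect ranking precisely when the margin exceeds one half. For smaller margins, the exponent of $m$ in the worst-case MRR depends only on $\lfloor1/\gamma\rfloor$.

The exact MRR constants remain open, as does the worst-case NDCG at a prescribed list length. It would also be useful to know where ensembles of bounded-depth trees lie between the two classes studied here.
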